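# The number of solutions of Gaussian absolute value equations associated with circular cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Absolute value equations; Circular cone; Solvability; Gaussian matrices; Kac–Rice formula

**Abstract.** We count the solutions of $Ax+B|x|=b$, where $b\ne0$ is fixed and the $n\times n$ matrices $A,B$ have independent centered Gaussian entries with variances $1$ and $\beta^2$. If $|x|$ is determined by a polyhedral cone, there is one solution on average. For a single circular cone, with the half-aperture $\theta$ and $\beta>0$ fixed and $n\to\infty$, solvability is exponentially rare. We determine its probability up to a factor $1+o(1)$, and prove that a solvable equation has exactly two solutions with probability tending to one. We also find the limiting distribution of the number of solutions when $\theta$ is fixed and $\beta\sqrt n$ converges. For products of circular cones we compute the mean exactly. Finally, for fixed $\beta<1$, the second-order cone asymptotically minimizes the mean among all closed convex cones.

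## 1. Introduction

We consider the absolute value equation associated with circular cones (CCAVE for short)

$$Ax+B|x|=b,\tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value, recalled in Section 2, is determined by a product $\mathcal L_\theta^{n_1}\times\cdots\times\mathcal L_\theta^{n_r}$ of the cones

$$\mathcal L_\theta^{k}:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{k-1}\mid \|x_2\|\le x_1\tan\theta\},\qquad 0<\theta<\tfrac\pi2 .$$

Miao, Yang and Hu [12] introduced this equation, proved it equivalent to a circular cone complementarity problem, and studied a generalized Newton method which is well defined when $\sigma_{\min}(A)>\sigma_{\max}(B)$. It contains the standard absolute value equation [9] and its second-order cone version [10]. Further sufficient conditions for unique solvability appear in [15].

Such conditions do not describe typical data. We therefore ask: *how likely is a CCAVE to be solvable, how many solutions does it then have, and how does this depend on the aperture?* Throughout, $b\neq0$ is fixed, and the entries of $A$ and $B$ are independent with laws $N(0,1)$ and $N(0,\beta^2)$, where $\beta>0$. The number of solutions of (1) is denoted by $S$.

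For the standard equation, each of the $2^n$ orthants contains a solution with probability $2^{-n}$, so $\mathbb ES=1$. This sign-invariance argument is familiar from random complementarity problems (cf. [14]). Random *convex* conic problems are described by intrinsic volumes [1,2], and extremal properties of circular cones in that theory are studied in [17]. Equation (1) is not convex, and we know of no earlier answer to our question for a nonpolyhedral cone.

We first compute $\mathbb ES$ for every closed convex cone. For fixed $\beta<1$, the second-order cone turns out to be an asymptotic minimizer. Our main result is that, for one circular cone with $\theta,\beta$ fixed,

$$\mathbb P(S\ge1)\sim\mathbb P(S=2)\sim\tfrac12\,\mathbb ES\qquad(n\to\infty).$$

For example, if $\beta=1$ and $\theta<\pi/4$, the probability of solvability is asymptotic to $\cos^{n-1}\theta/(4\sqrt{\cos2\theta})$. We also locate the transition for one cone. If $\theta$ is fixed and $\beta\sqrt n\sin2\theta\to\lambda$, this probability tends to $\frac12e^{-\lambda^2/2}+\bar\Phi(\lambda)$, where $\bar\Phi$ is the standard normal tail.

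Computing a mean number of zeros as a volume is the method of Edelman and Kostlan [6]. Reducing a problem over one cone to a scalar equation is known from second-order cone complementarity [16]. Passing from a mean to a probability is in the spirit of the Euler characteristic heuristic [13], and we justify this step directly.

The paper is arranged as follows. Section 2 collects the tools. Section 3 treats the mean and the extremal problem. Section 4 determines the probability of solvability, and Section 5 gives some consequences.

## 2. Preliminaries

Let $K\subseteq\mathbb R^n$, $n\ge2$, be a closed convex cone. Let $x_+$ be the projection of $x$ onto $K$, let $x_-$ be the projection of $-x$ onto the dual cone $K^*$, and put $|x|:=x_++x_-$. By Moreau's decomposition, $x=x_+-x_-$ and $\langle x_+,x_-\rangle=0$. Hence $|x|$ has the same norm as $x$, and it is the gradient of

$$f(x):=\tfrac12(\|x_+\|^2-\|x_-\|^2)=\tfrac12\langle x,|x|\rangle .$$

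The Jacobian $V(x)$ of $|x|$ exists almost everywhere and is symmetric, with eigenvalues in $[-1,1]$; see [3, Theorem 2.1]. Differentiating $|sx_+-s'x_-|=sx_++s'x_-$ in $s,s'>0$ gives

$$V(x)x_+=x_+,\qquad V(x)x_-=-x_- .\tag{2}$$

By rotation of the rows and homogeneity, the law of $S$ does not depend on $b\ne0$. We take $b=e_n$, and put

$$N:=n-1,\qquad \zeta(x):=(x,\beta|x|)/\sqrt{1+\beta^2}.$$

Let $H$ consist of the first $N$ rows of the standard Gaussian matrix $(A,B/\beta)$, and let $\ell$ be its last row. A *root* is a ray $\mathbb R_+x$, $x\neq0$, with $H\zeta(x)=0$. Let $Z$ be the number of roots. Solutions of (1) correspond bijectively to roots with $\ell\zeta(x)>0$. Thus $\mathbb ES=\frac12\mathbb EZ$ whenever $Z$ is almost surely finite. If $Z=2$ and the images of the roots under $\zeta$ enclose the angle $\gamma$, then

$$\mathbb P(S=1\mid H)=\frac\gamma\pi,\qquad \mathbb P(S=2\mid H)=\frac12-\frac\gamma{2\pi}.\tag{3}$$

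Write $\omega_N$ for the volume of the unit sphere $\mathbb S^N$, and $J\psi$ for the volume distortion of a map $\psi$. Part (a) below is Crofton's formula [7, 3.2.48] combined with the area formula. Part (b) is the weighted Kac–Rice formula [4, Chapter 6], extended to Borel weights by a monotone class argument.

**Lemma 2.1.** *Let $\Sigma$ be an $N$-dimensional Riemannian manifold, let $\psi:\Sigma\to\mathbb S^{d-1}$, and let $H$ be a standard Gaussian $N\times d$ matrix.*

*(a) If $\psi$ is Lipschitz and injective, the mean number of zeros of $H\psi$ is $\frac2{\omega_N}\int_\Sigma J\psi$.*

*(b) If $\psi$ is smooth and $\Psi\ge0$ is Borel, then*

$$\mathbb E\sum_{x:\,H\psi(x)=0}\Psi(x,H)=\frac2{\omega_N}\int_{\{J\psi>0\}} J\psi(x)\,\widehat{\mathbb E}_x\Psi(x,H)\,dx .$$

*Here $\mathbb P_x$ is the law of $H(I-\psi(x)\psi(x)^T)$, and $\widehat{\mathbb P}_x$ has density $|\det T|/\mathbb E_x|\det T|$ with respect to $\mathbb P_x$. The matrix $T$ is the restriction of $H$ to the range of $\psi'(x)$, written in an orthonormal basis.*

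Now let $K=\mathcal L^n_\theta$ with $n\ge3$. The rays of $\mathbb R^n$ are parametrized bijectively by the boundary of the cylinder $[0,\frac\pi2]\times\{u\in\mathbb R^N\mid\|u\|\le1\}$, through

$$x=(\cos(\theta+t),\ \sin(\theta+t)u),\qquad |x|=(\cos(\theta-t),\ \sin(\theta-t)u).$$

Indeed, the two bases give $K$ and $-K^*$. On the lateral surface $\|u\|=1$ we have $x_+=\cos t\,(\cos\theta,u\sin\theta)$ and $x_-=\sin t\,(\sin\theta,-u\cos\theta)$. Roots on this surface are called *lateral*.

After a permutation of coordinates, $\zeta=(\eta(t),\mu(t)\otimes u)$, where

$$\eta(t):=\frac{(\cos(\theta+t),\beta\cos(\theta-t))}{\sqrt{1+\beta^2}},\qquad \mu(t):=\frac{(\sin(\theta+t),\beta\sin(\theta-t))}{\sqrt{1+\beta^2}}.$$

These curves satisfy $\eta''=-\eta$, $\mu''=-\mu$ and

$$\|\eta\|^2+\|\mu\|^2=\|\eta'\|^2+\|\mu'\|^2=1,\qquad \det(\eta,\eta')=-\det(\mu,\mu')=D:=\frac{\beta\sin2\theta}{1+\beta^2}.\tag{4}$$

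In particular, $\|\eta\|,\|\mu\|\ge D$. On the lateral surface $J\zeta=q(t)^{(N-1)/2}$, where

$$q(t):=\|\mu(t)\|^2=\tfrac12(1-\cos2\theta\cos2t+\kappa\sin2\theta\sin2t),\qquad\kappa:=\frac{1-\beta^2}{1+\beta^2}.$$

The root equation becomes

$$Y(t,u):=h(t)+M(t)u=0,\qquad h=\eta_1h_1+\eta_2h_2,\quad M=\mu_1M_1+\mu_2M_2,$$

with independent standard Gaussian $h_1,h_2\in\mathbb R^N$ and $M_1,M_2\in\mathbb R^{N\times N}$.

Fix $t_0$, and put $q_0=q(t_0)$, $a=\langle\mu(t_0),\mu'(t_0)\rangle/q_0$ and $s=\tan(t-t_0)$. Splitting $\mu'(t_0)$ into components parallel and orthogonal to $\mu(t_0)$ gives, for $t$ near $t_0$,

$$M(t)=\cos(t-t_0)\sqrt{q_0}\,(1+as)(T_0+\tau G_0),\qquad \tau=\frac{Ds}{q_0(1+as)},\tag{5}$$

where $T_0,G_0$ are independent standard Gaussian matrices.

**Lemma 2.2.** *Almost surely, the set*

$$\mathcal J:=\{t\in[0,\tfrac\pi2]\mid Y(t,u)=0\text{ for some }\|u\|\le1\}$$

*is a finite union of disjoint closed intervals of positive length, whose endpoints correspond bijectively to the roots. The endpoints in $(0,\frac\pi2)$ correspond to the lateral roots. In particular, $Z$ is even.*

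**Proof.** Rank-deficient $N\times(N+1)$ matrices form an algebraic set of codimension two. Hence, almost surely, $(h(t),M(t))$ has rank $N$ for every $t$. For $t$ in the compact set $\mathcal J$, the vector $h(t)$ lies in the range of $M(t)$, so $M(t)$ is invertible. Near such a point, $\mathcal J$ is defined by $\|u(t)\|\le1$, where $u(t):=-M(t)^{-1}h(t)$.

By Lemma 2.1(b), almost surely there are finitely many lateral roots, and none has $t\in\{0,\frac\pi2\}$ or $\det T=0$. At a lateral root $\langle u,u'\rangle\ne0$, since otherwise $(1,u')$ would be a tangent vector annihilated by the derivative of $Y$. Thus $\|u(t)\|-1$ changes sign there. Finally, a base of the cylinder carries a root exactly when its value of $t$ lies in $\mathcal J$. That root is unique and has $\|u\|<1$. □

## 3. The expected number of solutions

Let $\mathcal E(K)$ denote $\mathbb ES$ for the cone $K$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$.

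**Theorem 3.1.** *For every closed convex cone $K$,*

$$\mathcal E(K)=\mathbb E\det\left(\frac{I+\beta^2V(g)^2}{1+\beta^2}\right)^{1/2}.\tag{6}$$

*Consequently, $\mathcal E(K)$ is at most one, nonincreasing in $\beta$, multiplicative over Cartesian products, and equal to one for polyhedral cones.*

**Proof.** The matrix in (6) is $\zeta'(g)^T\zeta'(g)$. By (2) it fixes $g$, so its determinant equals that of its restriction to $g^\perp$. Apply Lemma 2.1(a) to $\zeta:\mathbb S^{n-1}\to\mathbb S^{2n-1}$ and use the homogeneity of $|x|$. This gives (6), which also holds trivially for $n=1$.

The first two consequences follow from $V^2\preceq I$. For a product, $V(g)$ is block diagonal with independent blocks. For a polyhedral cone, the projection is locally an orthogonal projector almost everywhere, so $V^2=I$. □

Put $\mathcal E_n:=\mathcal E(\mathcal L_\theta^n)$, $c_n:=\omega_{n-2}/\omega_{n-1}$ and $\Lambda:=(\cos^22\theta+\kappa^2\sin^22\theta)^{1/2}$.

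**Theorem 3.2.** *We have $\mathcal E_1=\mathcal E_2=1$. For $n\ge3$,*

$$\mathcal E_n=c_n\left(\int_0^\theta\sin^{n-2}t\,dt+\int_0^{\pi/2-\theta}\sin^{n-2}t\,dt+\int_0^{\pi/2}q(t)^{(n-2)/2}dt\right)<1.\tag{7}$$

*This is invariant under $\theta\mapsto\frac\pi2-\theta$. For fixed $\theta\le\frac\pi4$ and $\beta>0$, as $n\to\infty$,*

$$\mathcal E_n\sim\begin{cases}
\Lambda^{-1/2}\left(\dfrac{1+\Lambda}2\right)^{(n-1)/2},&\beta<1,\\[2mm]
\dfrac{\cos^{n-1}\theta}{2\sqrt{\cos2\theta}},&\beta=1,\ \theta<\frac\pi4,\\[2mm]
\sqrt{\pi n/2}\;2^{-n/2},&\beta=1,\ \theta=\frac\pi4,\\[2mm]
\dfrac{2\nu\beta^2}{\beta^2-1}\,\dfrac{\cos^{n-1}\theta}{\sqrt{2\pi n}\,\sin\theta},&\beta>1,
\end{cases}\tag{8}$$

*where $\nu=1$ if $\theta<\frac\pi4$ and $\nu=2$ if $\theta=\frac\pi4$. The first line is uniform in $0<\beta\le\frac12$.*

**Proof.** The cones with $n\le2$ are polyhedral. For $n\geq3$, the map $\zeta$ is an isometry on $K$ and on $-K^*$, which gives the first two integrals. The lateral surface gives the third. There, $V$ has the eigenvalue $\sin(\theta-t)/\sin(\theta+t)\in(-1,1)$ for $0<t<\frac\pi2$, so (6) is less than one. The symmetry follows by substituting $\frac\pi2-t$ for $t$ in the third integral.

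For the asymptotics we use $c_n\sim\sqrt{n/(2\pi)}$ and

$$\int_0^\alpha\sin^{n-2}t\,dt\sim\frac{\sin^{n-1}\alpha}{n\cos\alpha}\qquad(0<\alpha<\tfrac\pi2).$$

If $\Lambda=0$, then $q\equiv\frac12$, and we obtain the third line. Otherwise,

$$q(t)=\tfrac12\big(1+\Lambda\cos2(t-t_*)\big),\qquad \Lambda(\cos2t_*,\sin2t_*)=(-\cos2\theta,\kappa\sin2\theta).$$

For $\beta<1$, the maximizer $t_*$ is interior, and Laplace's method gives the first line. For $\beta\le\frac12$, we have $\Lambda\geq\frac35$ and $t_*$ stays away from the endpoints, which gives uniformity. For $\beta=1$ and $\theta<\frac\pi4$, we have $t_*=\frac\pi2$, so only half of the peak contributes. In these three cases the first two integrals are negligible.

For $\beta>1$, the maximum over $[0,\frac\pi2]$ is attained at $\frac\pi2$, with $q'(\frac\pi2)=|\kappa|\sin2\theta$. This endpoint contributes asymptotically $1/|\kappa|$ times the second integral, and $1+1/|\kappa|=2\beta^2/(\beta^2-1)$. The other end contributes equally if $\theta=\frac\pi4$, and is negligible otherwise. □

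**Theorem 3.3.** *Fix $0<\beta<1$. With the infimum taken over all closed convex cones in $\mathbb R^n$,*

$$\inf_K\mathcal E(K)\sim\mathcal E(\mathcal L^n_{\pi/4})\sim(1-\beta^2)^{-1/2}(1+\beta^2)^{-(n-2)/2}\qquad(n\to\infty).$$

**Proof.** The second relation is (8) with $\Lambda=\kappa$. For the first we apply Gaussian calculus to the projection, as is done for intrinsic volumes in [8,11]. Take cones $K_n\subseteq\mathbb R^n$, write $V=V(g)$, and put

$$X_n:=(1+\beta^2)^{-1}\det(I+\beta^2V^2)^{1/2}.$$

By (6), we must show that $\liminf\mathbb EX_n\ge(1-\beta^2)^{-1/2}$. We pass to a subsequence realizing the lower limit, which we may assume finite. Since $X_n\ge\frac12\exp(\beta^2\|V\|_F^2/4)$, we have $\mathbb E\|V\|_F^2\le C$ for a constant $C$.

Let $m=\mathbb E|g|$ and $U=|g|-m$. The Gaussian Poincaré inequality gives $\mathbb E\|U\|^2\le C$, and hence $n-C\le\|m\|^2\le n$. It also shows that $\varphi:=f(g)-\langle m,g\rangle$, whose gradient is $U$, has variance at most $C$. By Gaussian integration by parts,

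$$\mathbb E(\langle g,U\rangle-\operatorname{tr}V)^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}V^2\le2C .$$

Therefore

$$\operatorname{tr}V-\langle m,g\rangle=2\varphi-(\langle g,U\rangle-\operatorname{tr}V)$$

has bounded variance. Also $|\mathbb E\operatorname{tr}V|\le\sqrt{Cn}$. Along a further subsequence, $\operatorname{tr}V/\sqrt n$ thus converges in law to $\alpha+\xi$, where $\alpha\in\mathbb R$ and $\xi$ is standard normal.

On $K_n\cup(-K_n^*)$ we have $V=\pm I$ almost everywhere, so this set has probability at most $C/n$. Outside it, $V$ has the eigenvalues $1$ and $-1$ by (2). The function $y\mapsto\log(1+\beta^2y^2)$ is convex on $[-1,1]$. Jensen's inequality for the other $n-2$ eigenvalues yields

$$X_n\ge\left(1+\frac{\beta^2(\operatorname{tr}V)^2}{(n-2)^2}\right)^{(n-2)/2}.$$

By Fatou's lemma, $\liminf\mathbb EX_n\ge\mathbb Ee^{\beta^2(\alpha+\xi)^2/2}\ge(1-\beta^2)^{-1/2}$. □

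## 4. The probability of solvability

In this section $K=\mathcal L^n_\theta$ with $\theta$ fixed, and $\delta:=N^{-0.9}$. We write $X\prec X'$ if $\mathbb P(X>N^\varepsilon X')\to0$ for every $\varepsilon>0$. For functions of a parameter, the exceptional event must be independent of the parameter. We begin with a perturbation estimate.

**Lemma 4.1.** *Let $T,G\in\mathbb R^{N\times N}$ and $g\in\mathbb R^N$ be independent, with $\|T^{-1}\|_F\prec N^{1/2}$. Let $G$ and $g$ be standard Gaussian, except that the first column of $G$ may be zero. Put $R=T^{-1}G$, $v=T^{-1}g$ and $W(\tau)=(I+\tau R)^{-1}$. For fixed $C$, with probability tending to one $W$ exists on $|\tau|\le C\delta$, and on this interval*

$$\|v\|\prec N^{1/2},\qquad\|Wv-v\|\prec N^{0.2},\qquad\|W'v\|\prec N^{1.2}.$$

*If also $\|e_1^TT^{-1}\|\prec1$, then $|e_1^TW'v|\prec N^{0.8}$ and $|e_1^TWv|\prec1$.*

**Proof.** Conditional second moments and Markov's inequality give

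$$\|v\|\prec N^{1/2},\qquad \|Rv\|\prec N,\qquad\|T^{-1}GT^{-1}\|_F\prec N.$$

Since $\|G\|\prec N^{1/2}$, it follows that $\|R\|\prec N$ and $\|R^2\|\prec N^{3/2}$. Hence $W=(I-\tau R)(I-\tau^2R^2)^{-1}$ exists and $\|W\|\prec N^{0.1}$. The first assertions follow from $Wv-v=-\tau WRv$ and $W'v=-W^2Rv$.

Under the extra assumption, the same reasoning gives $|e_1^Tv|\prec1$, $|e_1^TRv|\prec N^{1/2}$ and $\|e_1^TR\|\prec N^{1/2}$. The identity

$$e_1^TW'v=-e_1^TRv+\tau\,e_1^TR(W+W^2)Rv$$

gives the bound $N^{0.8}$. Integrating it in $\tau$ gives the last bound. □

In the next two lemmas $\beta$ is fixed too, and $c,C>0$ depend only on $\theta,\beta$. Let $\mathbb P_0$ and $\widehat{\mathbb P}_0$ be the laws in Lemma 2.1(b) at the lateral point $(t_0,e_1)$. All estimates are uniform in $t_0\in[0,\frac\pi2]$.

**Lemma 4.2.** *With $\widehat{\mathbb P}_0$-probability $1-o(1)$, no lateral root has $|t-t_0|>\delta$.*

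**Proof.** Let $\zeta_0=\zeta(t_0,e_1)$ and $\Delta=\operatorname{dist}(\zeta,\mathbb R\zeta_0)$. Under $\mathbb P_0$, the roots in question are the zeros of a standard Gaussian matrix applied to

$$\psi=\Delta^{-1}(I-\zeta_0\zeta_0^T)\zeta,\qquad\text{where }J\psi\le\Delta^{-N}q^{(N-1)/2}.$$

Let $\phi$ be the angle between $u$ and $e_1$, and put $d=|t-t_0|\le\frac\pi2$. Then $\Delta^2=q(t)\sin^2\phi+\Delta_1^2$, with

$$\Delta_1=\min_{\rho\in\mathbb R}\big\|\big(\eta(t)-\rho\eta(t_0),\ \mu(t)\cos\phi-\rho\mu(t_0)\big)\big\|.$$

The first component and (4) give $\Delta_1\ge D\sin d\ge cd$. For the minimizing $\rho$, both $D|1-\rho|$ and $D|\cos\phi-\rho|$ are at most $\Delta_1+d$. Hence $\sin^2\phi\le2(1-\cos\phi)\le C\Delta_1$. Combining these bounds,

$$\Delta^2\ge(1+cd)\,q(t)\sin^2\phi,\qquad\Delta\ge cd .$$

By Lemma 2.1(b), the $\mathbb P_0$-mean number of these roots is at most

$$\frac{2\omega_{N-2}}{\omega_N}\int_{d>\delta}\int_0^\pi\frac{q^{(N-1)/2}\sin^{N-2}\phi}{\Delta^N}\,d\phi\,dt\le CN\delta^{-2}(1+c\delta)^{-(N-2)/2}.$$

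This decays faster than every power of $N$.

Under $\mathbb P_0$, $|\det T|$ is a product of independent chi variables $\chi_1,\dots,\chi_N$. Since $\mathbb E\chi_j\,\mathbb E\chi_{j+1}=j$, the density of $\widehat{\mathbb P}_0$ has second moment $\mathbb E\chi_{N+1}/\mathbb E\chi_1=O(\sqrt N)$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 4.3.** *With $\widehat{\mathbb P}_0$-probability $1-o(1)$, every zero $(t,u)$ of $Y$ with $|t-t_0|\le\delta$ and $\|u\|\le1$ satisfies*

$$|t-t_0|\le\delta/2,\qquad\|u-e_1\|\le N^{-2/5},$$

*and at most one such zero other than $(t_0,e_1)$ has $\|u\|=1$.*

**Proof.** Put $w=\partial_tY(t_0,e_1)$, $m_0=M(t_0)e_1$ and $m_1=M'(t_0)e_1$. Replace the first columns of $T_0$ and $G_0$ in (5) by $w$ and $0$, and call the results $T$ and $G$. By (4), $T$ is the matrix in Lemma 2.1(b).

The vectors $Y(t_0,e_1),w,m_0,m_1$ are linear combinations of $h_1,h_2,M_1e_1,M_2e_1$, with coefficient vectors

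$$(\eta,\mu),\quad(\eta',\mu'),\quad(0,\mu),\quad(0,\mu')$$

evaluated at $t_0$. Their determinant has modulus $D^2$. Gram–Schmidt orthogonalization shows that, under $\mathbb P_0$,

$$m_0=a_1w+a_2g_0,\qquad m_1=a_3w+a_4g_0+a_5g_1.$$

Here the $a_i$ are deterministic, $|a_i|\le1$ and $a_2\ge c$. The vectors $g_0,g_1$ are standard Gaussian, and $T,G,g_0,g_1$ are independent. Passing to $\widehat{\mathbb P}_0$ changes only the law of $T$, and the resulting joint law does not depend on $t_0$.

The $i$th row of $T^{-1}$ has norm $1/d_i$, where $d_i$ is the distance from the $i$th column of $T$ to the span of the others. Under $\mathbb P_0$, $d_i$ is half-normal and independent of the other columns. Under $\widehat{\mathbb P}_0$ it therefore has density $xe^{-x^2/2}$ on $(0,\infty)$. Hence

$$\widehat{\mathbb P}_0(\min_i d_i<1/N)\le1/N,\qquad\widehat{\mathbb E}_0[d_i^{-2};\,d_i\ge1/N]\le1+\log N.$$

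So both hypotheses of Lemma 4.1 on $T$ hold.

Put $v_j=T^{-1}g_j$. All coordinates of $v_0$ have the same continuous law, which does not depend on $N$. By Markov's inequality, for each $\varepsilon>0$, at least half of them exceed $N^{-\varepsilon}$ in modulus with probability tending to one. Thus $N^{1/2}\prec\|\hat v_0\|$, where a hat on a vector deletes its first coordinate.

Write $u=(1-p,z)$ and $s=\tan(t-t_0)$. By (5), the equation $Y(t,u)=0$ reads

$$(T+\tau G)\begin{pmatrix}s\\ \sqrt{q_0}(1+as)z\end{pmatrix}=p(m_0+sm_1).$$

Since $(T+\tau G)e_1=w$, this is equivalent to

$$s=p\,y_1(s),\qquad z=p\,k(s),\tag{9}$$

where

$$y(s)=(a_1+a_3s)e_1+W(\tau)\big((a_2+a_4s)v_0+a_5sv_1\big),\qquad k(s)=\frac{\hat y(s)}{\sqrt{q_0}(1+as)}.$$

On $|s|\le2\delta$, Lemma 4.1 gives

$$N^{1/2}\prec\|k\|\prec N^{1/2},\qquad\|k'\|\prec N^{1.2},\qquad|y_1|\prec1,\qquad|y_1'|\prec N^{0.8}.\tag{10}$$

If $p=0$, then (9) gives the zero $(t_0,e_1)$. Otherwise $\|u\|\le1$ is equivalent to $0<p\le2/(1+\|k\|^2)$. Then (9) and (10) give $|s|\prec N^{-1}$ and $\|u-e_1\|^2\le2p\prec N^{-1}$. This proves the first assertion.

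If moreover $\|u\|=1$, then $p=2/(1+\|k\|^2)$. Thus $s$ determines $u$, and it is a zero of

$$F(s):=s(1+\|k(s)\|^2)-2y_1(s).$$

We have $F'=1+\|k\|^2+2s\langle k,k'\rangle-2y_1'$. By (10), the last two terms are $\prec N^{0.8}$ in modulus, while $N\prec\|k\|^2$. Hence, with probability $1-o(1)$, $F$ is strictly increasing on $|s|\le2\delta$ and has at most one zero there. □

We can now prove the main result.

**Theorem 4.1.** *Let $K=\mathcal L_\theta^n$, with $\theta\in(0,\frac\pi2)$ and $\beta>0$ fixed. As $n\to\infty$,*

$$\mathbb P(S\ge1)\sim\mathbb P(S=2)\sim\tfrac12\mathcal E_n,$$

*where $\mathcal E_n$ is given by Theorem 3.2. In particular, $\mathbb P(S=2\mid S\ge1)\to1$.*

**Proof.** Let $\mathcal G$ be the event that $Z=2$ and the angle in (3) is at most $N^{-1/3}$. Suppose that the conclusion of Lemma 2.2 holds, and that $(t_0,e_1)$ is a lateral root satisfying the conclusions of Lemmas 4.2 and 4.3.

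Then $t_0\pm\delta\notin\mathcal J$. No component of $\mathcal J$ lies outside $[t_0-\delta,t_0+\delta]$, because its endpoint nearest to $t_0$ would be a lateral root. So, for large $N$, there are at most two lateral roots and at most one other root. Since $Z$ is even, $Z=2$. The bounds of Lemma 4.3 then show that $\mathcal G$ occurs.

Let $Z_l$ count the lateral roots. The model is invariant under rotations of $u$, so the preceding argument applies at every lateral point. Lemma 2.1(b) gives

$$\mathbb E[Z_l;\mathcal G^c]=o(\mathbb EZ_l),\qquad\text{where }\ \mathbb EZ_l=2c_n\int_0^{\pi/2}q^{(n-2)/2}dt.\tag{11}$$

If $Z_l\ge1$, then $Z\le3Z_l$. If $Z_l=0<Z$, then $Z=2$ and $\mathcal J=[0,\frac\pi2]$. To bound the probability of this case, fix $t$ and put $\alpha=\arcsin\sqrt{q(t)}$, so that $\cos\alpha\ge D$. The kernel of $(h(t)/\|\eta\|,M(t)/\|\mu\|)$ is a uniformly distributed line, and $t\in\mathcal J$ means that its angle with the first axis is at most $\alpha$. Therefore

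$$\mathbb P(t\in\mathcal J)=2c_n\int_0^\alpha\sin^{n-2}\phi\,d\phi\le\frac{2c_n\,q(t)^{(n-1)/2}}{(n-1)D}.$$

Averaging over $t$ gives $\mathbb P(\mathcal J=[0,\frac\pi2])=O(\mathbb EZ_l/n)$.

Together with (11), this yields $\mathbb E[Z;\mathcal G^c]=o(\mathbb EZ)$. As $\mathbb EZ=2\mathcal E_n$, we obtain

$$\mathbb P(\mathcal G)\sim\mathcal E_n,\qquad \mathbb P(\{S\ge1\}\cap\mathcal G^c)=o(\mathcal E_n).$$

By (3), $\mathbb P(S=2\mid\mathcal G)\to\frac12$ and $\mathbb P(S=1\mid\mathcal G)\to0$. □

Next we let $\beta$ tend to zero, to see where solvability is lost.

**Theorem 4.2.** *Let $K=\mathcal L_\theta^n$ with $\theta$ fixed, and suppose that $\beta_n\sqrt n\sin2\theta\to\lambda\in[0,\infty)$. Then*

$$\mathbb P(S=1)\to2\bar\Phi(\lambda),\qquad\mathbb P(S=2)\to\tfrac12e^{-\lambda^2/2}-\bar\Phi(\lambda),\qquad\mathbb P(S\ge3)\to0 .$$

*If instead $\beta_n\sqrt n\to\infty$, then $\mathbb P(S\ge1)\to0$.*

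**Proof.** For finite $\lambda$, we have $(1+\Lambda)/2=1-(1+o(1))\beta_n^2\sin^22\theta$. The uniform case of (8) gives

$$\mathbb EZ=2\mathcal E_n\to2e^{-\lambda^2/2}.\tag{12}$$

Since $\mathcal E_n$ is nonincreasing in $\beta$, this also proves the last assertion.

Put $t_0=\frac\pi2-\theta$ and $t=t_0+\sigma/\sqrt N$. Uniformly for bounded $\sigma$, we have $\sqrt N\eta(t)\to(-\sigma,\lambda)$ and $\mu(t)\to(1,0)$. In (5), the scalar factor tends to one and $\tau=O(1/N)$.

The kernel of $(h_1,h_2,T_0)$ is a uniformly distributed plane. On an enlarged probability space we may therefore write

$$-T_0^{-1}(h_1,h_2)=\Gamma\,\Xi^{-1},$$

where $\Gamma\in\mathbb R^{N\times2}$ and $\Xi\in\mathbb R^{2\times2}$ are independent standard Gaussian matrices. In particular, the variables $\|T_0^{-1}h_i\|/\sqrt N$ are tight. Given $T_0$, the Paley–Zygmund inequality shows that $\|T_0^{-1}h_1\|^2\ge\frac12\|T_0^{-1}\|_F^2$ with probability at least $\frac1{12}$. Thus $\|T_0^{-1}\|_F\prec N^{1/2}$, and Lemma 4.1 gives

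$$u(t)=N^{-1/2}\,\Gamma\,\Xi^{-1}(-\sigma,\lambda)^T+o(1)$$

in probability, uniformly for bounded $\sigma$. Moreover, $\Gamma^T\Gamma/N\to I_2$ in probability.

Let $\xi$ be the second row of $\Xi$. As $\sigma$ varies, $\Xi^{-1}(-\sigma,\lambda)^T$ traces the line $\{y\mid\langle\xi,y\rangle=\lambda\}$. The event $\|\xi\|>\lambda$ has probability $e^{-\lambda^2/2}$. On this event the line crosses the unit circle transversally at two points, enclosing the angle $\gamma=2\arccos(\lambda/\|\xi\|)$.

The law of $\Xi$ does not depend on $n$. By the intermediate value theorem, there are thus events $E_n\subseteq\{\|\xi\|>\lambda\}$ with $\mathbb P(E_n)\to e^{-\lambda^2/2}$, on which there are two lateral roots whose images under $\zeta$ enclose the angle $\gamma+o(1)$.

The nonnegative integer $Z-2\cdot\mathbf 1_{E_n}$ has mean tending to zero by (12). Hence, with probability tending to one, there are no further roots. Finally, the rotation invariance of $\xi$ gives

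$$\mathbb E\left[\frac\gamma{2\pi};\ \|\xi\|>\lambda\right]=\mathbb P(\xi_1>\lambda)=\bar\Phi(\lambda).$$

The theorem follows from (3). □

**Remark 4.1.** The values $\sigma_{\min}(A)$ and $\sigma_{\max}(B)$ are of orders $n^{-1/2}$ and $\beta\sqrt n$ [5]. So the condition $\sigma_{\min}(A)>\sigma_{\max}(B)$ fails with probability tending to one once $\beta n\to\infty$. By Theorem 4.2, for one cone and a given right-hand side, existence and uniqueness persist with probability tending to one for all $\beta=o(n^{-1/2})$.

## 5. Products and polyhedral approximations

For several cones, the mean determines the probability of solvability up to an explicit factor.

**Corollary 5.1.** *For $K=\mathcal L_\theta^{n_1}\times\cdots\times\mathcal L_\theta^{n_r}$,*

$$\prod_{i=1}^r\frac{\mathcal E_{n_i}}{2n_i}\le\mathbb P(S\ge1)\le\mathbb ES=\prod_{i=1}^r\mathcal E_{n_i}\le\exp\Big(-c\sum_{n_i\ge3}n_i\Big),$$

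*where $c>0$ depends only on $\theta$ and $\beta$.*

**Proof.** The equality and the upper bounds follow from Theorems 3.1 and 3.2. For the lower bound, consider one block of dimension $k$. The graph of its absolute value lies in the union of two $k$-dimensional subspaces and, if $k\geq2$, an invertible linear image of

$$\{(\rho y,\rho'y)\mid \rho,\rho'\in\mathbb C,\ y\in\mathbb C^k,\ y_1^2=y_2^2+\dots+y_k^2\}.$$

This set is the cone over the Segre product of a line and a quadric. It has dimension $k$ and degree $2(k-1)$. The graph for $K$ therefore lies in a variety of dimension $n$ and degree at most $\prod_i2n_i$.

Equation (1) intersects this variety with a generic affine subspace of codimension $n$. By Bézout's theorem, $S\le\prod_i2n_i$ almost surely, which gives the lower bound. □

**Example 5.1.** For $\theta=\frac\pi4$ and $\beta=1$, formula (7) gives

$$\mathcal E_3=1-\frac1{\sqrt2}+\frac\pi{4\sqrt2}=0.848\ldots$$

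A Gaussian CCAVE with one hundred such blocks is solvable with probability below $10^{-7}$. The standard equation of the same size has one solution on average.

The mean number of solutions is not recovered by polyhedral approximation of the cone.

**Corollary 5.2.** *Fix $n\geq3$, $\theta$ and $\beta$. Let $K_j$ be polyhedral cones whose projections converge pointwise to the projection onto $\mathcal L_\theta^n$. Let $S_j$ and $S$ be the corresponding numbers of solutions. Then*

$$\liminf_{j\to\infty}\mathbb E[S_j\mid S_j\ge1]\ge\frac1{\mathbb P(S\ge1)}.$$

**Proof.** Projections are nonexpansive, so they converge uniformly on the unit sphere. If $S_j\ge1$ for infinitely many $j$, compactness gives a root of the limiting problem with $\ell\zeta\ge0$. Almost surely this inequality is strict, because there are finitely many roots and $\ell$ is independent of them. Hence $\limsup_j\mathbb P(S_j\ge1)\le\mathbb P(S\ge1)$. It remains to use $\mathbb ES_j=1$. □

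For fixed $\theta$ and $\beta$, this lower bound grows exponentially in $n$. For the circular cone itself, the same conditional mean tends to two by Theorem 4.1. We have not determined the conditional distribution of $S$ for products of two or more circular cones.
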